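# Universal phase diagrams of open binary reaction networks with applications to structural ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-stability and a kernel condition provide a sufficient test for a stochastic reaction network to be ergodic for all values of its rate constants. We study the exact problem for open binary mass-action networks, in which every complex has at most two molecules and every species has an inflow and an outflow. Let $m$ rate constants of such a network vary while the others are fixed. We prove that two subsets of $\mathbb R^m_{>0}$ can occur as the ergodic region and the transient region if and only if they are disjoint $F_\sigma$ sets. For each $m$, a single network realizes all these pairs. We also prove that ergodicity for all rate constants is a $\Pi^1_1$-complete property of open binary networks, so that it has no sound and complete system of algorithmically checkable certificates. Both results already hold for networks whose first-order part is sign-stable and whose second-order reactions preserve the number of molecules. One such network is exponentially ergodic for every computable choice of its rate constants, and yet null recurrent for some other choice.

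**Keywords:** Sign-stability; Stochastic reaction networks; Structural ergodicity; Undecidability

## 1. Introduction

Qualitative analysis asks which properties of a model hold whatever the magnitudes of its parameters. For Metzler matrices, Briat [1] showed that stability of a whole qualitative class can be read from one representative, or from the diagonal and an acyclic graph. One purpose of that work was to obtain a similar test for the ergodicity of bimolecular stochastic reaction networks. By a result of Gupta, Briat and Khammash [2], an irreducible bimolecular network is exponentially ergodic if there is a vector $v$ such that

$$v>0,\qquad v^TA<0,\qquad v^TS_b=0. \tag{1}$$

Here the Metzler matrix $A$ collects the first-order reactions, and $S_b$ is the stoichiometric matrix of the second-order ones. Requiring (1) over a qualitative class gives the $\mathrm{Ker}_+(S_b)$-sign-stability of [1]. This is a sufficient condition for *structural ergodicity*, that is, ergodicity for all positive rate constants.

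Several positive results have followed. Briat and Khammash [3] gave exact tests for open unimolecular networks, and Cappelletti and Howells [4] extended the linear certificates to networks with bounded species. Anderson and Kim [5] obtained graphical conditions, and proofs of positive recurrence for all weakly reversible networks have recently been posted [6, 7]. On the other hand, Cappelletti, Howells and Xu [8] constructed networks with arbitrarily many phase transitions. Two questions therefore arise. Which sets of rate constants can be regions of ergodicity? Can (1) be refined into a necessary and sufficient test for structural ergodicity?

We answer both questions for open binary networks. Given two disjoint, effectively described $F_\sigma$ sets $E,T\subset\mathbb R^m_{>0}$, Theorem 5.1 constructs such a network, with $A$ sign-stable and $\mathbb 1^TS_b=0$. Condition (1) holds for it exactly when two particular rate constants satisfy $\alpha<\gamma_1$. When $\alpha>\gamma_1$, its behavior depends only on a vector $\theta$ of $m$ ratios of rate constants. It is exponentially ergodic for $\theta\in E$, transient for $\theta\in T$, and null recurrent otherwise. A characterization of all the possible phase diagrams (Theorem 6.1) and the $\Pi^1_1$-completeness of structural ergodicity (Theorem 6.2) follow. The constructed networks are large, and their mechanism operates at very large populations. Nothing is claimed about networks with few species.

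Stability is known to be undecidable for constrained random walks [9] and for signed Hawkes processes [10]. Population protocols and reaction networks can simulate counter machines from a prepared initial state [11, 12], which leads to undecidable termination problems [13]. We borrow from these simulations the use of a control molecule and of a slow reaction as a zero test. For probabilistic programs, termination in finite expected time is $\Sigma^0_2$-complete [14]. It becomes $\Pi^1_1$-complete under nondeterministic scheduling, as shown by Majumdar and Sathiyanarayana [15] using well-founded trees. This is the closest analogue of Theorem 6.2, where a rate constant takes the place of the scheduler. Storing information in the bias of a coin [16] and recovering from arbitrary states by timeouts [17] are also known ideas.

The difficulty here is that nothing can be prepared. The initial state and the rate constants are arbitrary, and any molecule may appear or disappear at any time. Moreover, two rare molecules meet no faster than they degrade. Our construction lets the network generate a hierarchy of time scales from its own population size. It uses them to repeat a short computation, erasing the debris between runs, and the output decides whether the population grows or decays.

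**Outline:** Section 2 contains definitions and a necessary condition on phase diagrams. Section 3 constructs a program that tests the rate constants, and Section 4 implements it in an open network. The realization theorem is proved in Section 5 and applied in Section 6.

**Notations:** Vector inequalities are componentwise, and $\mathbb 1$ is the vector of ones. A species and its count are denoted by the same letter, and $N$ is the total number of molecules. Distances are taken in the maximum norm. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## 2. Preliminaries

A reaction network on $d$ species is a finite set of reactions $y\to y'$, with $y\ne y'$ in $\mathbb Z^d_{\ge0}$. Under mass-action kinetics, this reaction moves the state from $x$ to $x+y'-y$ at rate

$$\rho_{y\to y'}\prod_{i=1}^d x_i(x_i-1)\cdots(x_i-y_i+1).$$

We write $\rho>0$ for the vector of rate constants, $X(t)$ for the Markov process and $\mathcal G$ for its generator. The *characteristic matrix* $A$ is defined by requiring that $Ax$ be the drift due to the first-order reactions.

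**Definition 2.1.** A network is *open binary* if each side of each reaction has at most two molecules, and if it contains $\emptyset\to Y$ and $Y\to\emptyset$ for every species $Y$.

Such a network is irreducible on $\mathbb Z^d_{\ge0}$. It does not explode, since $N$ has bounded jumps and increases at rate $O(1+N)$. It is therefore ergodic (positive recurrent), null recurrent or transient, and its skeleton $(X(n))_{n\in\mathbb Z_{\ge0}}$ is of the same type.

**Definition 2.2.** A network with given rate constants is *stable* if it is exponentially ergodic and, from every initial state, all its moments are bounded and converge. A network is *structurally ergodic* (resp. *structurally stable*) if it is ergodic (resp. stable) for every $\rho>0$.

**Definition 2.3.** The class $\mathscr C$ consists of the open binary networks such that $\mathbb 1^TS_b=0$ and such that the sign pattern of $A$ is independent of $\rho$ and sign-stable. Sign-stability means that all the matrices with this pattern are Hurwitz stable.

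**Lemma 2.4** ([1, Theorem 3.4]). *A Metzler sign pattern is sign-stable if and only if its diagonal is negative and the directed graph of its nonzero off-diagonal entries is acyclic.*

**Lemma 2.5** ([2]; see also [1, Section 8.3]). *An irreducible network with reactions of order at most two is stable whenever (1) has a solution.*

**Definition 2.6.** A subset of $\mathbb R^m_{>0}$ is $F_\sigma$ if it is the union of a sequence of relatively closed sets $D_1,D_2,\dots$. It is an *effective* $F_\sigma$ set if these can be chosen so that an algorithm, given $j$, lists open boxes with positive rational vertices whose union is $\mathbb R^m_{>0}\setminus D_j$. The lists may be empty, finite or infinite.

**Proposition 2.7.** *For an open binary network, the set of $\rho$ for which it is ergodic and the set of $\rho$ for which it is transient are effective $F_\sigma$ sets.*

*Proof.* Start the jump chain $(\xi_i)$ at $0$. Let $\nu$ be its first return index and $a(x)$ the total rate at $x$. The quantities

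$$f_n(\rho)=\mathbb P(\nu>n),\qquad \tau_n(\rho)=\mathbb E\sum_{0\le i<\min(\nu,n)}\frac1{a(\xi_i)}$$

are finite sums over paths. They are thus rational functions over $\mathbb Q$, with positive denominators, that can be computed from the network. By non-explosion, the sum of all the holding times is infinite, so $\sup_n\tau_n$ is the mean return time even in the transient case. The two sets are consequently

$$\bigcup_j\bigcap_n\{\tau_n\le j\}\qquad\text{and}\qquad\bigcup_j\bigcap_n\{f_n\ge1/j\}. \tag{2}$$

The rational boxes on which $\tau_n>j$, or $f_n<1/j$, can be listed because the theory of real closed fields is decidable. ∎

## 3. Testing parameters with counter programs

We construct here a program whose outputs on large inputs reflect whether $\theta$ lies in $E$, in $T$, or in neither set.

### 3.1. Preliminaries

A *counter program* has finitely many counters, with values in $\mathbb Z_{\ge0}$, and finitely many instructions. Each instruction $q$ is of one of four types:

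- increment counter $i$ and go to $q'$;
- if counter $i$ is positive, decrement it and go to $q'$, and otherwise go to $q''$;
- toss coin $j\in\{1,\dots,m\}$, going to $q'$ with probability $p_j=\theta_j/(1+\theta_j)$ and to $q''$ otherwise;
- halt with output $b\in\{0,1\}$.

We require one halting instruction for each $b$, and exactly one instruction for each coin, with $q,q',q''$ distinct. On input $n$, the program starts at an instruction $q_0$ with $n$ in the first counter and zero in the others. Counter programs simulate Turing machines with at most exponential overhead in time [18].

**Definition 3.1.** For a given program and a given $\theta$, a population size $N$ has *verdict* $b$ if, on every integer input $n\in[N^{1/512},N]$, the program halts with output $b$ within $n^2$ steps with probability at least $1-n^{-5}$.

We also write $u^*=\exp(\exp(u^3))$.

### 3.2. Main result

**Theorem 3.2.** *From algorithms describing disjoint effective $F_\sigma$ sets $E,T\subset\mathbb R^m_{>0}$, one can compute a counter program with the following properties.*

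*(a) If $\theta\in E$, all sufficiently large $N$ have verdict $0$.*

*(b) If $\theta\in T$, all sufficiently large $N$ have verdict $1$.*

*(c) If $\theta\notin E\cup T$, then for each $b\in\{0,1\}$ there are arbitrarily large integers $u$ such that all $N\in[u,u^*]$ have verdict $b$.*

*Proof.* The map $\theta\mapsto p$ sends rational boxes to rational boxes, so we regard $E$ and $T$ as subsets of $(0,1)^m$. Interleave their descriptions so that $E=\bigcup_{j\text{ odd}}D_j$ and $T=\bigcup_{j\text{ even}}D_j$. Let $B_{jk}$ be the box printed at the $k$th computation step of the enumeration of the complement of $D_j$, or the empty set if nothing is printed. Define

$$g_j(p)=\min_{i\le j}\ \sum_{k\ge1}2^{-k}\operatorname{dist}(p,\mathbb R^m\setminus B_{ik}).$$

This function is $1$-Lipschitz and takes values in $[0,1]$. Its zero set in $(0,1)^m$ is $D_1\cup\dots\cup D_j$.

**The program.** Put $n_0=1$ and $n_{\ell+1}=2^{2^{2^{n_\ell}}}$. On input $n\ge1$, the program does the following.

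1. It finds the $\ell$ such that $n_\ell\le n<n_{\ell+1}$.
2. It tosses each coin $n$ times and rounds the frequencies down to multiples of $2^{-\ell-6}$, obtaining a vector $z$.
3. For $j\le\ell$, it computes the approximation $\hat g_j$ of $g_j(z)$ given by truncating the series at $k=\ell+5$.
4. If $\ell=2^j3^k5^b$ with $j\ge1$, $k\ge0$, $b\in\{0,1\}$, and if $\hat g_j\in[2^{-k-2},2^{-k+1}]$, it outputs $b$.
5. Otherwise, it outputs $1$ if the least $j\le\ell$ with $\hat g_j\le2^{-\ell}$ exists and is even. It outputs $0$ in all other cases.

Stage 1 takes $O(n)$ steps, by repeated halving. Stage 2 takes $O(2^\ell n)$ steps, by repeated addition and subtraction. The duration of the other stages is bounded by a tower of exponentials in $\ell$ of fixed height, which is less than $n_\ell$ for large $\ell$. The total is at most $n^2$ for large $n$.

By Hoeffding's inequality, $\|z-p\|\le2^{-\ell-5}$ except with probability $2m\exp(-2n4^{-\ell-6})$, which is at most $n^{-5}$ for large $n$. We may thus assume that

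$$|\hat g_j-g_j(p)|\le2^{-\ell-4}\qquad\text{for all }j\le\ell. \tag{3}$$

**Proof of (a) and (b).** Let $j_0$ be the least index such that $p\in D_{j_0}$. It is odd if $p\in E$ and even if $p\in T$. By (3), stage 4 can give an output only if $g_j(p)\in[2^{-k-3},2^{-k+2}]$. This forces $j<j_0$, and leaves finitely many $k$ for each such $j$. For large $\ell$, the output is therefore given by stage 5, and the least index found there is $j_0$.

**Proof of (c).** Now $g_j(p)>0$ for every $j$. Choose $k\ge0$ with $g_j(p)\in[2^{-k-1},2^{-k}]$, and let $\ell=2^j3^k5^b$. By (3), stage 4 outputs $b$ for all $n\in[n_\ell,n_{\ell+1})$. Take $u=n_\ell^{512}$. Then $u\to\infty$ as $j\to\infty$, and $u^*<n_{\ell+1}$ for large $j$. ∎

## 4. Simulation of counter programs by open networks

### 4.1. The network

Fix a counter program. Its network has the following species:

- *bulk* species $F_0,F_1$;
- *clocks* $H_k$, for $4\le k\le256$;
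- *control* species $Q_{\rm in}$, $Q_q$ for each instruction $q$, and $Q_q^+,Q_q^0$ for each decrement instruction;
- a *counter* $C_i$ and a *request* $R_i$ for each counter of the program, a *mark* $M$ and an *acknowledgment* $K$.

The control species of the instruction that halts with output $b$ is also written $W_b$. For $4\le k<256$, put $k^\pm=k\pm2^{\nu(k)}$, where $2^{\nu(k)}$ is the largest power of two dividing $k$. Both numbers are divisible by $2^{\nu(k)+1}$ and lie in $\{0\}\cup[4,256]$. We read $H_0$ as $\emptyset$, and abbreviate $Y+H_k\to Y'+H_k$ to $Y\xrightarrow{[k]}Y'$.

| Role | Reactions |
|---|---|
| Flows | $\emptyset\to Y$ and $Y\to\emptyset$, for every species $Y$ |
| Crowding | $2Y\to Y+F_0$, for every non-bulk species $Y$ |
| Splitting | $F_1\to2F_0$ |
| Switching | $W_b+F_{1-b}\to W_b+F_b$, for $b=0,1$ |
| Clocks | $F_0\to H_{256}$; $F_1\to H_{256}$; $H_{k^-}+H_{k^+}\to H_{k^-}+H_k$, for $4\le k<256$ |
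| Start | $H_4\to Q_{\rm in}$ |
| Input | $Q_{\rm in}+H_{56}\to Q_{\rm in}+C_1$; $Q_{\rm in}\xrightarrow{[50]}Q_{q_0}$ |
| Increment $q$ | $Q_q+H_{50}\to Q_{q'}+C_i$ |
| Coin $q$ | $Q_q\xrightarrow{[50]}Q_{q'}$; $Q_q\xrightarrow{[50]}Q_{q''}$ |
| Decrement $q$ | $Q_q+H_{190}\to Q_q+R_i$; $Q_q+K\to Q_q^++K$; $Q_q^+\xrightarrow{[50]}Q_{q'}$; $Q_q\xrightarrow{[50]}Q_q^0$; $Q_q^0\xrightarrow{[50]}Q_{q''}$ |
| Marking | $R_i+C_i\to R_i+M$; $M+H_{230}\to M+K$ |
| Signal decay | $M\xrightarrow{[70]}F_0$; $R_i\xrightarrow{[120]}F_0$; $K\xrightarrow{[120]}F_0$ |
| Erasure | $Y\xrightarrow{[10]}F_0$, for every counter and every control species $Y$ other than $W_0,W_1$ |

Every reaction has its own arbitrary positive rate constant. The bracketed numbers are indices of clocks, not rate constants. We denote by $\alpha$ the rate constant of splitting and by $\gamma_b$ that of $F_b\to\emptyset$. We denote by $\theta_j$ the ratio of the first to the second rate constant of coin $j$. Finally, we set

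$$\lambda_0=-\gamma_0,\qquad\lambda_1=\alpha-\gamma_1.$$

When $N=s^{512}$, the clock $H_k$ will settle at a count of order $s^k$. The program will then be run repeatedly, and its output $b$ will turn almost all the molecules into $F_b$. The population will thus have growth rate $\lambda_b$.

### 4.2. Preliminary results

For the rest of this section, $\rho$ is fixed, $X(0)$ is any state with $N(0)=s^{512}$, and $s\to\infty$. Constants may depend on the network and on $\rho$, but not on $s$ or $X(0)$. An assertion holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(s^{-r})$ for every $r$.

When the process is stopped, an assertion is said to fail only if it is violated before the process stops. In particular, a later deadline imposes nothing. We follow individual control molecules by choosing the reactants of each reaction uniformly at random.

We use three elementary facts about counting processes. They remain valid under stopping and conditionally on the past at a stopping time.

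- **(F1)** An event of intensity at most $\mu$ occurs within time $\delta$ with probability at most $\mu\delta$. If the intensity stays at least $\mu$, the event occurs within time $s/\mu$ w.o.p.
- **(F2)** If the intensity of one event is at most $\varepsilon$ times that of another, it occurs first with probability at most $\varepsilon$.
- **(F3)** A counting process $\Pi$ with integrated intensity $\Lambda$ satisfies $\Pi\le2\Lambda+s$ and $\Lambda\le2\Pi+2s$ at all times, w.o.p.

The last fact is the maximal inequality for the supermartingales $\exp(\pm\Pi-(e^{\pm1}-1)\Lambda)$.

**Lemma 4.1.** *Let $Y$ be an adapted process in $\mathbb Z_{\ge0}$ with jumps $\pm1$ of intensities $r_\pm$, stopped no later than time $1$. Let $y\ge1$ and $\mu>0$, and assume that $Y,r_+,r_-\le s^C$. The following assertions hold w.o.p.*

*(a) If $r_-\ge\max(2r_+,\mu Y)$ whenever $Y\ge y$, then $Y(t)\le\max(Y(0),y)+s$ for all $t$, and $Y(t)\le y+s$ for $t\ge s/\mu$.*

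*(b) If $r_+\ge\max(2r_-,\mu y)$ whenever $Y\le y$, then $Y(t)\ge y-s$ for $t\ge s/\mu$.*

*(c) If $r_+=0$ and $r_-\ge\mu Y$, then $Y(t)=0$ for $t\ge s/\mu$.*

*Proof.* In (a), both $e^{\mu t/2}Y$ and $2^Y$ are supermartingales during a sojourn in $[y,\infty)$. By the first, $Y$ falls below $y$ by time $s/\mu$, except with probability $s^Ce^{-s/2}$. By the second, a sojourn rises more than $s-1$ above its starting point with probability at most $2^{1-s}$. A sojourn that begins after time $0$ starts below $y+1$, and the expected number of sojourns is at most $1+s^C$. This proves (a).

The proof of (b) is the same, with sojourns in $[0,y]$ and the supermartingales $e^{\mu t/4}(2y-Y)$ and $2^{-Y}$. In (c), $e^{\mu t}Y$ is a supermartingale. ∎

Let $Z$ be the total number of control molecules, and put $t_0=s^{-1/2}$.

**Lemma 4.2.** *With probability $1-o(1)$, we have $N\asymp s^{512}$ on $[0,1]$. Moreover, on $[t_0,1]$,*

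$$N\asymp s^{512},\qquad H_k\asymp s^k\ \text{ for all }k,\qquad Z=O(s^2),\qquad N-F_0-F_1=O(s^{256}). \tag{4}$$

*Proof.* Only flows and splitting change $N$, so $N$ jumps by $\pm1$ at total rate $O(1+N)$. Hence $\log(1+N)$ has bounded drift, and its martingale part has variance $O(s^{-512})$ as long as $N\ge cs^{512}$. Doob's inequality gives the first claim.

We obtain the other bounds one after another, each time stopping the process when an earlier bound fails. Each step takes time $O(1/s)$. There are finitely many steps, so they are all completed before $t_0$.

**Upper bounds.** Let $Y$ be a non-bulk count, or the total $Z$. It jumps by $\pm1$, and crowding and outflow give $r_-\ge cY^2$. If $r_+=O(s^{2k})$ with $k\ge2$, then Lemma 4.1(a), with $y=Cs^k$ and $\mu=cs^k$, gives $Y=O(s^k)$ after time $O(1/s)$.

This applies first to $H_{256}$, for which $r_+=O(N)$. It then applies to the other clocks, in decreasing order of $\nu(k)$, because $k^-+k^+=2k$. It applies next to the following counts, from left to right.

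| $Y$ | $Z$ | $C_i$ | $R_i$ | $M$ | $K$ |
|---|---|---|---|---|---|
| Order of the bound on $r_+$ | $s^4$ | $s^{58}$ | $s^{192}$ | $s^{125}$ | $s^{293}$ |
| Order of the bound on $Y$ | $s^2$ | $s^{29}$ | $s^{96}$ | $s^{63}$ | $s^{147}$ |

All the non-bulk counts are therefore $O(s^{256})$, and $F_0+F_1\asymp s^{512}$.

**Lower bounds.** Apart from crowding and first-order reactions, $H_k$ is consumed only together with a clock of smaller index, with a control molecule, or, for $k=230$, with $M$. Each of these partners has count $O(s^k)$, so $r_-\le CH_k(H_k+s^k)$. Taking the clocks in the same order as before, we also have $r_+\ge cs^{2k}$. Lemma 4.1(b) applies with $y=\varepsilon s^k$ and $\mu=s^k$, for a small constant $\varepsilon$. ∎

From now on, the process is stopped at time $1$, or earlier if (4) fails at a time $t\ge t_0$.

A *working* molecule is one that is not a bulk molecule, a clock, $W_0$ or $W_1$. An *arrival* is a firing of the start reaction or of the inflow of a working species.

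**Lemma 4.3.** *Assume that $s^{512}$ has verdict $b$. Suppose that, at a stopping time not earlier than $t_0$, the only working molecule is one $Q_{\rm in}$, and stop the process also at the next arrival. Then, except with conditional probability $O(s^{-5})$, this molecule follows a run of the program and becomes $W_b$ within time $O(s^{-35})$.*

*Proof.* Call an *accident* the loss of a working control molecule or of a counter molecule through erasure, crowding or outflow. While the counters are at most $2s^{14}$, accidents have intensity $O(s^{10}s^{14}+s^{28})$. The control molecule always changes species with intensity at least $cs^{50}$. By (F1) and (F2), each of its moves takes time $O(s^{-49})$ w.o.p. and is preceded by an accident with probability $O(s^{-22})$.

**Input.** The molecule $Q_{\rm in}$ produces $C_1$ at rate $\asymp s^{56}$ and becomes $Q_{q_0}$ at rate $\asymp s^{50}$. The number $n$ of molecules produced is less than $s$ with probability $O(s^{-5})$. It exceeds $s^7$ with probability at most $(1-cs^{-6})^{s^7}$. We may assume that $n\in[s,s^7]$.

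**One instruction.** Call a state *clean* if its working molecules are one $Q_q$ and some counter molecules. Consider a clean state with counters at most $2s^{14}$ and $q$ not halting. We claim that, except with probability $O(s^{-20})$, the network reaches the clean state prescribed by $q$ after at most two moves of the control molecule.

For an increment or a coin, only an accident can interfere. Consider a decrement of counter $i$. While one $Q_q$ is present, $R_i$ has

$$r_+\asymp s^{190},\qquad r_-\asymp R_i(s^{120}+R_i).$$

While one $M$ is present, the same holds for $K$, with $190$ replaced by $230$. By Lemma 4.1, there is a delay $\delta=O(s^{-119})$ for which the following hold w.o.p.

- We have $R_i=O(s^{70})$ throughout. From time $\delta$ after $Q_q$ appears until it disappears, $R_i\ge cs^{70}$. From time $\delta$ after it disappears, $R_i=0$.
- The same statements hold for $K$, with $M$ in place of $Q_q$ and $s^{110}$ in place of $s^{70}$, as long as no second mark is made.

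If $C_i=0$, neither $M$ nor $K$ can appear. The control molecule becomes $Q_q^0$ and then $Q_{q''}$. The requests vanish before the second move, except with probability $O(s^{50}\delta)$.

If $C_i>0$, the following three things happen in succession.

1. A counter molecule is turned into $M$ before the move to $Q_q^0$. After the delay, the competing rates are at least $cs^{70}$ and at most $Cs^{50}$. The probability of failure is $O(s^{-20}+s^{50}\delta)$.
2. The control molecule becomes $Q_q^+$ before a second mark is made, before $M$ is lost, and before the move to $Q_q^0$. These unwanted events have total rate $O(s^{70}s^{14})$. After the delay, the wanted one has rate at least $cs^{110}$. The probability of failure is $O(s^{-26}+s^{84}\delta)$.
3. The requests vanish without making another mark, and $M$ and $K$ vanish before the move to $Q_{q'}$. The mark decays at rate $\asymp s^{70}$, whereas this move has rate $O(s^{50})$. The probability of failure is $O(s^{-20}+s^{84}\delta)$.

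Since $s^{84}\delta=O(s^{-35})$, the claim follows.

**The whole run.** The two reactions of coin $j$ have the same reactants. They can therefore be realized as a single reaction whose successive outcomes are read from an independent Bernoulli sequence of parameter $p_j$. Run the program on input $n$ with the unused terms of these sequences. Except with probability $n^{-5}\le s^{-5}$, it outputs $b$ within $n^2\le s^{14}$ steps, and its counters stay at most $2s^{14}$. By the claim, the network deviates from this run with probability $O(s^{14}s^{-20})$. The duration is $O(s^{14}s^{-49})$. ∎

**Lemma 4.4.** *Assume that $s^{512}$ has verdict $b$, and consider the molecules created by the start reaction after time $t_0$. With probability $1-o(1)$, none of them becomes $W_{1-b}$, and at every time at most one of those already created has not yet become $W_b$.*

*Proof.* In the absence of arrivals, the number of working control molecules cannot increase, and each of them is erased at rate at least $cs^{10}$. Once they are gone, the $C_i$ and $R_i$ are no longer produced. Once these are gone, the same is true of $M$, and then of $K$. Applying Lemma 4.1(c) to these four groups in turn gives a time $w=Cs^{-9}$ with the following property. If no arrival occurs within $w$ of a given stopping time, then w.o.p. no working molecule remains.

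Arrivals have intensity $O(s^4)$, so their expected number is $O(s^4)$. The probability that one occurs within $w$ of $t_0$ or of the preceding arrival is $O(s^8w)=O(1/s)$. With probability $1-o(1)$, every arrival thus finds no working molecule and is followed by an undisturbed interval of length $w$. This interval is longer than the run in Lemma 4.3. Summing the error of that lemma over the starts gives $O(s^4s^{-5})$. ∎

### 4.3. Main result

For $r\in\mathbb R$, let $V_r=(1+N)^r$. Since $N$ jumps by $\pm1$ at rate $O(1+N)$, we have $\mathcal GV_r\le C_rV_r$ for some $C_r>0$. Hence

$$e^{-C_rt}V_r(X(t))\ \text{ is a supermartingale.} \tag{5}$$

**Theorem 4.5.** *Fix $\rho>0$, $b\in\{0,1\}$ and $r\in\mathbb R$. As $N(x)\to\infty$ through population sizes with verdict $b$,*

$$\frac{\mathbb E_xV_r(X(1))}{V_r(x)}\longrightarrow e^{r\lambda_b},$$

*uniformly over all the states $x$ of each size.*

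*Proof.* The bounds below hold with probability $1-o(1)$, uniformly in $x$.

**The correct output is abundant.** For $t\ge t_0$, let $Y(t)$ be $W_b(t)$ plus the number of molecules started in $(t_0,t]$ that have never become $W_b$. Stop if $Y-W_b\ge2$, which has probability $o(1)$ by Lemma 4.4. Every start increases $Y$, and $Y$ decreases only through crowding or outflow of $W_b$. Thus $r_+\ge cs^4$ and $r_-\le CY^2$. Lemma 4.1(b) gives

$$W_b\ge cs^2\qquad\text{on }[2t_0,1]. \tag{6}$$

**The wrong output is scarce.** By Lemma 4.4, each $W_{1-b}$ present during $[t_0,1]$ comes from an inflow or from one of the $O(s^2)$ control molecules present at $t_0$. There are $O(s)$ inflows by (F3). Hence only $O(s^2)$ molecules $W_{1-b}$ are removed during this interval. The intensity of removal is at least $cW_{1-b}^2$, so (F3) and the Cauchy–Schwarz inequality give

$$\int_{t_0}^1W_{1-b}^2\,dt=O(s^2),\qquad\int_{t_0}^1W_{1-b}\,dt=O(s). \tag{7}$$

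**The bulk follows the output.** Apart from switching, a reaction that produces a bulk molecule either has order at most one or has two non-bulk reactants. By (4), its intensity is $O(s^{512})$. The species $F_{1-b}$ is therefore produced with intensity $O(s^{512}(1+W_{1-b}))$.

By (7) and (F3), only $O(s^{513})$ molecules $F_{1-b}$ are present at $t_0$ or produced afterwards. This bounds the number of firings of $W_b+F_{1-b}\to W_b+F_b$. Using (6) and (F3) again, we get

$$\int_{2t_0}^1F_{1-b}\,dt=O(s^{511}).$$

**Growth.** The drift of $N$ is

$$\mathcal GN=\lambda_bN+O(1+N-F_b).$$

The integral of the error term over $[0,1]$ is $O(t_0s^{512}+s^{511}+s^{256})=o(s^{512})$. The martingale part of $N$, stopped when $N$ exceeds $Cs^{512}$, has variance $O(s^{512})$. The inequalities of Doob and Gronwall show that $N(1)/N(0)\to e^{\lambda_b}$ in probability. Finally, (5) with exponent $2r$ shows that $V_r(X(1))/V_r(x)$ is bounded in $L^2$. The expectations therefore converge as well. ∎

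## 5. Realization of phase diagrams

### 5.1. Main result

**Theorem 5.1.** *Let $E,T\subset\mathbb R^m_{>0}$ be disjoint effective $F_\sigma$ sets. From algorithms describing them, one can compute a network in $\mathscr C$ with two distinguished rate constants $\alpha,\gamma_1$ and $m$ further disjoint pairs of rate constants, with ratios $\theta_1,\dots,\theta_m$, such that the following hold for every $\rho>0$.*

*(a) Condition (1) has a solution if and only if $\alpha<\gamma_1$, and the network is then stable. It is ergodic if $\alpha=\gamma_1$.*

*(b) If $\theta\in E$, the network is stable.*

*(c) If $\alpha>\gamma_1$ and $\theta\in T$, the network is transient.*

*(d) If $\alpha>\gamma_1$ and $\theta\notin E\cup T$, the network is null recurrent.*

*Proof.* Take the network of Section 4 for the program of Theorem 3.2. It is open binary, and each second-order reaction has two products. The diagonal of $A$ is negative. Its graph consists of the edge $F_1\to H_{256}$ and the path

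$$F_1\to F_0\to H_{256}\to H_{128}\to\dots\to H_4\to Q_{\rm in}.$$

The network belongs to $\mathscr C$ by Lemma 2.4.

**Proof of (a).** Crowding and switching force every solution of $v^TS_b=0$ to be a multiple of $\mathbb 1$. The entry of $\mathbb 1^TA$ at $F_1$ is $\alpha-\gamma_1$, and the other entries are negative. The first assertion follows, using Lemma 2.5.

Let $\alpha=\gamma_1$. Then $\mathcal GN\le\beta-\gamma(N-F_1)$, where $\beta$ is the total inflow rate and $\gamma$ is the least outflow constant. Fix an integer $h\ge2(\beta+1)/\gamma$. When $H_{256}\le h$, this clock decreases at rate at most $Ch(N-F_1)$. For small $\varepsilon>0$, the function $V=N-\varepsilon\min(H_{256},h)$ therefore satisfies

$$\mathcal GV\le\beta-\tfrac\gamma2(N-F_1)-c\,\varepsilon F_1\mathbf 1_{\{H_{256}<h\}}.$$

This is at most $-1$ if $N-F_1\ge h$. It is also at most $-1$ if $N-F_1<h$ and $N$ is large. Foster's criterion gives ergodicity.

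**Proof of (b).** Let $r>0$. By Theorems 3.2(a) and 4.5, and by (5) for the finitely many remaining states, there are $\kappa<1$ and $C$ such that

$$\mathbb E_xV_r(X(1))\le\kappa V_r(x)+C\qquad\text{for all }x.$$

The skeleton is irreducible and aperiodic, and the sublevel sets of $V_r$ are finite. This drift condition thus implies that the skeleton is geometrically ergodic [19, Theorem 15.0.1]. The total variation distance to the stationary law is nonincreasing in time, so $X$ is exponentially ergodic.

Iterating the drift condition, and using (5) between integer times, gives $\sup_t\mathbb E_xV_r(X(t))<\infty$. Since $r$ is arbitrary, all the moments are bounded, and they converge by uniform integrability.

**Proof of (c).** Now $\lambda_1>0$. By Theorems 3.2(b) and 4.5, there is a $u$ such that $V_{-1}(X(n))$ is a supermartingale until the skeleton enters $\{N<u\}$. From a state with $N=2u+1$, the probability of ever entering this set is at most $1/2$. The skeleton is transient.

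**Proof of (d).** We first note two crude bounds, valid for large integers $u$:

$$\mathbb P_x(X(1)=0)\ge e^{-u^2}\ \text{ if }N(x)\le u,\qquad\mathbb P_0(N(1)=2u+1)\ge e^{-u^2}. \tag{8}$$

Indeed, while $N\le2u+1$, it changes at total rate at most $Cu$. It increases at rate at least $c$, and decreases at rate at least $c$ unless it is zero. Its next change therefore has a prescribed admissible sign and occurs within time $1/(3u)$ with probability at least $c/u$. We prescribe at most $2u+1$ changes, followed by none until time $1$. This has probability at least $(c/u)^{2u+1}e^{-Cu}\ge e^{-u^2}$.

*The skeleton is recurrent.* Choose a large $u$ such that all the sizes in $[u,u^*]$ have verdict $0$. By Theorem 4.5, $V_1(X(n))$ is a supermartingale while $N$ is in this range. From a state with $N\le u$, we have $\mathbb EV_1(X(1))\le Cu$ by (5). The probability that the skeleton exceeds $u^*$ before its next visit to $\{N\le u\}$ is then at most $Cu/u^*$.

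By (8), the expected number of visits to $\{N\le u\}$ during an excursion from $0$ is at most $e^{u^2}$. An excursion thus exceeds $u^*$ with probability at most $Cue^{u^2}/u^*$. By irreducibility, an excursion that never ends almost surely leaves the finite set $\{N\le u^*\}$. Letting $u\to\infty$ proves recurrence.

*The mean return time is infinite.* Choose a large $u$ such that all the sizes in $[u,u^*]$ have verdict $1$. By (8), the skeleton moves from $0$ to $N=2u+1$ in one step with probability at least $e^{-u^2}$. Since $V_{-1}(X(n))$ is a supermartingale while $N\in[u,u^*]$, the skeleton then exceeds $u^*$ before falling below $u$ with probability at least $1/2$.

From a state with $N>u^*$, the probability of reaching $0$ by time $t$ is at most $e^{C_{-1}t}/u^*$, by (5). Reaching $0$ therefore takes time at least $c\log u^*$ with probability at least $1/2$. The mean return time is thus at least

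$$c\,e^{-u^2}\log u^*=c\,e^{u^3-u^2}.$$

Since $u$ can be arbitrarily large, it is infinite. ∎

### 5.2. Example

Take $m=1$, $E=\mathbb Q_{>0}$ and $T=\sqrt2\,\mathbb Q_{>0}$. These are disjoint effective $F_\sigma$ sets. When $\alpha>\gamma_1$, the resulting network is stable if $\theta$ is rational, transient if $\theta/\sqrt2$ is rational, and null recurrent otherwise. Each of the three phases is dense in this half-space.

The network is stable for every rational vector of rate constants, and in particular for unit rates. It nevertheless has no stationary distribution for almost every $\rho$ with $\alpha>\gamma_1$. This contrasts with Metzler sign-stability, which is decided by the unit sign-matrix alone [1].

## 6. Applications

### 6.1. Characterization of phase diagrams

One additional rate constant removes the assumption of effectivity.

**Theorem 6.1.** *For every $m\ge1$, there is a network $\mathcal U_m\in\mathscr C$ such that, for all $E,T\subset\mathbb R^m_{>0}$, the following statements are equivalent.*

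*(a) The sets $E$ and $T$ are disjoint and $F_\sigma$.*

*(b) In some open binary network, all but $m$ rate constants can be fixed at positive real values so that, as a function of the remaining ones, the network is ergodic exactly on $E$ and transient exactly on $T$.*

*(c) Statement (b) holds with the network $\mathcal U_m$, which is moreover stable on $E$.*

*Proof.* Statement (c) implies (b), and (b) implies (a) by Proposition 2.7. We construct $\mathcal U_m$ so that (a) implies (c).

List the open rational boxes of $\mathbb R^m_{>0}$ as $B_1,B_2,\dots$. Let $J_n$ be the set of $\eta>0$ such that the fractional part of $4^n\eta$ exceeds $1/2$. For $j\ge1$, define

$$\widehat D_j=\mathbb R^{m+1}_{>0}\setminus\bigcup_{k\ge1}\left(B_k\times J_{2^j3^k}\right).$$

Let $\widehat E$ and $\widehat T$ be the unions of the sets $\widehat D_j\setminus\bigcup_{i<j}\widehat D_i$ over odd and even $j$, respectively. They are disjoint. They are also effective $F_\sigma$ sets, since one can list closed rational boxes whose union is the open set $\bigcap_{i<j}\widehat D_i^{\,c}$. Let $\mathcal U_m$ be the network given by Theorem 5.1 for this pair.

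Assume (a), and write $E=\bigcup_{j\text{ odd}}D_j$ and $T=\bigcup_{j\text{ even}}D_j$ with $D_j$ closed. Set $e_n=2$ if $n=2^j3^k$ for some $j,k\ge1$ with $B_k\cap D_j=\emptyset$, and set $e_n=1$ otherwise. Put

$$\eta=\sum_{n\ge0}e_n4^{-n-1}.$$

The fractional part of $4^n\eta$ lies in $[1/3,5/12]$ if $e_n=1$, and in $[7/12,2/3]$ if $e_n=2$. The section of $\widehat D_j$ at $\eta$ is therefore $D_j$. Since $E$ and $T$ are disjoint, they are the sections of $\widehat E$ and $\widehat T$.

Let the numerators of $\theta_1,\dots,\theta_m$ vary. Fix the numerator of $\theta_{m+1}$ at $\eta$, set $\alpha=2$, and set all the other rate constants to $1$. Theorem 5.1 gives (c). ∎

### 6.2. Complexity of structural ergodicity

A property of finite objects is $\Pi^1_1$ if it can be expressed by universal quantifiers over real numbers followed by a formula whose quantifiers range over integers. It is $\Pi^1_1$-complete if, in addition, every such property reduces to it by a computable map. A complete property lies outside the whole arithmetical hierarchy. In particular, neither it nor its negation is semidecidable.

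We use two theorems of Kleene on trees of finite sequences of positive integers [20, Chapter 16]. First, there is a uniformly computable family of trees for which the absence of an infinite branch is $\Pi^1_1$-complete. Second, some computable tree has an infinite branch but no computable one.

**Theorem 6.2.** *The following statements hold.*

*(a) Structural ergodicity of open binary networks is $\Pi^1_1$-complete, and remains so within $\mathscr C$.*

*(b) Every sound criterion for structural ergodicity that is based on finite, algorithmically checkable certificates fails to certify some structurally stable network in $\mathscr C$.*

*(c) Some network in $\mathscr C$ is stable for every computable $\rho>0$ and null recurrent for some other $\rho>0$.*

*Proof.* By (2), structural ergodicity is the statement

$$\forall\rho>0\ \ \exists j\ \ \forall n:\quad\tau_n(\rho)\le j,$$

which is $\Pi^1_1$.

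Associate an open interval $I_\omega$ with each finite sequence $\omega$ of positive integers. The empty sequence receives $(1,2)$. If $I_\omega=(a,a')$, its child with index $i\ge1$ is

$$I_{\omega i}=\left(a+2^{-i-1}(a'-a),\ a+2^{-i}(a'-a)\right).$$

The children are disjoint, and their closures lie in the parent. Given a computable tree $\mathcal T$, put

$$E=\mathbb R_{>0}\setminus\bigcap_{j\ge1}\ \bigcup_{\omega\in\mathcal T,\ |\omega|=j}I_\omega.$$

This is an effective $F_\sigma$ set, uniformly in $\mathcal T$. A point outside $E$ determines an infinite branch, because the children of an interval are disjoint. Conversely, an infinite branch determines a point outside $E$, by the nested interval theorem.

Apply Theorem 5.1 with this $E$ and with $T=\emptyset$. If $\mathcal T$ has no infinite branch, the network is structurally stable. If it has one, the network is null recurrent for some $\rho$. Kleene's first theorem gives (a).

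If (b) were false, a search through the certificates would make the absence of an infinite branch semidecidable, which is impossible.

For (c), use the tree in Kleene's second theorem. From a computable $\theta\notin E$, one could compute a branch by searching at each level for the open interval containing $\theta$. Hence $E$ contains every positive computable number, although $E\ne\mathbb R_{>0}$. ∎

Statement (b) applies to $\mathrm{Ker}_+(S_b)$-sign-stability and to every refinement of it that an algorithm can verify, whether it uses graphs, linear programs or polynomial Lyapunov functions.

### 6.3. A fixed network with rational rate constants

The class $\Sigma^0_2$ consists of the properties expressible in the form $\exists j\,\forall n$ followed by a decidable relation.

**Proposition 6.3.** *There is one network in $\mathscr C$ for which ergodicity, as a property of a positive rational vector $\rho$, is $\Sigma^0_2$-complete.*

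*Proof.* Membership in $\Sigma^0_2$ follows from (2). Let $E$ be the set of positive integers $e$ such that the $e$th Turing machine halts on only finitely many inputs. This set is $\Sigma^0_2$-complete [20].

Put $D_{e,j}=\{e\}$ if the machine halts on at most $j$ inputs, and $D_{e,j}=\emptyset$ otherwise. To enumerate the complement of $D_{e,j}$, list the rational intervals that avoid $e$, and add one containing $e$ as soon as $j+1$ halting inputs have been found. Thus $E=\bigcup_{e,j}D_{e,j}$ is an effective $F_\sigma$ set.

Apply Theorem 5.1 with $T=\emptyset$. Set $\alpha=2$, set the numerator of $\theta$ to $e$, and set all the other rate constants to $1$. The network is ergodic if and only if $e\in E$. ∎
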